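\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tL}{\tilde{\mathcal{L}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\cx}{\le_{\mathrm{cx}}}

\title{Fast Rates for Warm-Started Hyperparameter Optimisation\\ in Iterative Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
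Warm starting the linear system solvers of an iterative Gaussian process requires fixing the $s$ probe vectors of the gradient estimator, which biases the learned hyperparameters.
Lin et al.\ (2024) bound the resulting loss in log marginal likelihood, assuming that the estimated gradient is a conservative field.
Their bound grows polynomially with the number of observations $n$ and decays as $1/\sqrt{s}$, as do later bounds.
For $d$ hyperparameters, we give three improvements:
(i) we show that the estimated gradient is in general not conservative, and prove a stronger bound without this assumption;
(ii) for Gaussian targets, under a rank condition, we bound the expected loss by $O(\sqrt{nd}/s)$ when the model is misspecified and by $O(d\log(ns)/s)$ when it is correct, with no assumption of concavity or curvature;
(iii) we prove matching lower bounds, up to the logarithm in the last rate.
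Dropping the rank condition adds $O(d\log(ns)/\sqrt{s})$.
In particular, with a correctly specified Mat\'ern kernel, one probe vector loses $O(\log n)$ nats in total, wherever the inputs lie.
\end{abstract}

\section{Introduction}

The predictions of a Gaussian process (GP) \cite{gpml} depend on hyperparameters, which are usually chosen to maximise the marginal likelihood.
On large datasets, iterative methods \cite{anitescu,gardner} estimate its gradient by solving linear systems whose right-hand sides are random probe vectors \cite{hutchinson}.
Lin et al.\ \cite{lin,linwarm} showed that much of this work can be saved by starting each solve from the previous solution.
The same probe vectors must then be used at every step, so their errors no longer average out.

Existing analyses of fixed probe vectors are of two kinds.
Global analyses \cite{lin,saibaba,buser} allow a non-concave marginal likelihood and bound its approximation error uniformly over the hyperparameters.
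This error is typically of order at least $\sqrt{n/s}$, so such bounds certify a loss of one nat only when $s$ is of order $n$, at which point traces can be computed exactly.
Local analyses \cite{anitescu,stein} study the estimated gradient near one point.
They suggest a much smaller loss, but do not control competing maxima.

This paper shows that the small loss suggested by local analysis holds globally and at finite sample sizes (see Table~\ref{tab:rates}).
A distant maximum can overtake the true one only if the two are nearly tied, and the randomness of the targets makes near-ties rare.
Our contributions are as follows:
\begin{itemize}
\item We characterise when warm-started gradients are conservative, and extend the convergence theorem of Lin et al.\ \cite{lin} to hold \textbf{without conservativeness}.
\item We prove a \textbf{$1/s$ rate} for the expected loss at the global maximiser. For a correct model, the bound is \textbf{logarithmic in $n$} and does not involve the condition number of the kernel matrix.
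\item We verify the conditions for the \textbf{Mat\'ern kernel}, constraining only $O(\log(ns))$ of the inputs.
\item We give \textbf{lower bounds} for the three rates, and show that the rank condition cannot be dropped.
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Loss in log marginal likelihood due to $s$ fixed probe vectors. Earlier bounds are shown without logarithms, for $\lambda^{\max}\Delta\Theta\asymp n$ and $\alpha_\F^2\asymp n$ (Section~\ref{sec:background}). Ours are in expectation, for bounded $\Lambda,\beta,\tau$ and $\bar n/n$ (Section~\ref{sec:fast}).}
\label{tab:rates}
\vspace{0.2cm}
\begin{tabular}{lcccc}
\toprule
Targets & Lin et al.\ \cite{lin} & Later work \cite{saibaba,buser} & Upper bound & Lower bound\\
\midrule
Arbitrary & $\sqrt d\,(n^{3/2}/\sqrt s+n^2/s)$ & $\sqrt{nd/s}$ & $\sqrt{nd/s}$ & $\sqrt{nd/s}$\\
Misspecified Gaussian & as above & as above & $\sqrt{nd}/s$ & $\sqrt{nd}/s$\\
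Drawn from the model & as above & as above & $d\log(ns)/s$ & $d/s$\\
\bottomrule
\end{tabular}
\end{table}

\section{Marginal Likelihood Optimisation with Fixed Probe Vectors}
\label{sec:background}

Let $y\in\R^n$ be the targets, and let $\theta$ range over a compact convex set $\Theta\subset\R^d$ with non-empty interior, where $d\le n$.
The model covariance $H_\theta$ is positive-definite and continuously differentiable near $\Theta$.
In GP regression, $\theta=(\vartheta,\sigma)$ and $H_\theta=K_\vartheta+\sigma^2I$, for a kernel matrix $K_\vartheta$ and a noise scale $\sigma>0$.
The log marginal likelihood is
\[
\cL(\theta)=-\tfrac12y\T H_\theta^{-1}y-\tfrac12\log\det H_\theta-\tfrac n2\log2\pi .
\]

\paragraph{Warm-Started Gradients}
The derivative of $\cL$ in a direction $v$ contains the trace $\tr(H_\theta^{-1}\partial_vH_\theta)$.
Draw probe vectors $z_1,\dots,z_s\in\R^n$ once, independently of $y$, with independent entries of mean zero, variance one and sub-gaussian norm at most $\nu$.
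Write $\langle A,B\rangle=\tr(A\T B)$ and
\[
M=\frac1s\sum_{j=1}^sz_jz_j\T-I,\qquad S_\theta[v]=H_\theta^{-1/2}(\partial_vH_\theta)H_\theta^{-1/2}.
\]
Estimating the trace with these probe vectors gives a vector field $\tilde g$ with
\begin{equation}\label{eq:field}
v\T\big(\tilde g(\theta)-\nabla\cL(\theta)\big)=-\tfrac12\langle M,A_\theta[v]\rangle .
\end{equation}
For the \emph{standard estimator}, $A_\theta[v]$ is the symmetric part of $H_\theta^{-1}\partial_vH_\theta$.
For the \emph{pathwise estimator} with probe vectors $H_\theta^{-1/2}z_j$, the form analysed in \cite{lin}, it is $S_\theta[v]$.

\paragraph{The Existing Guarantee}
Suppose that $\tilde g$ is the gradient of a function with maximiser $\tilde\theta^*$, and let $\theta^*$ maximise $\cL$.
The main theorem of Lin et al.\ \cite{lin} states that, with probability at least $1-\delta$,
\begin{equation}\label{eq:old}
\cL(\theta^*)-\cL(\tilde\theta^*)\le C\sqrt d\,\lambda^{\max}\Delta\Theta\,\max\Big\{\sqrt{q/s},\,q/s\Big\},\qquad q=n\log\frac{9d}{2\delta}.
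\end{equation}
Here, $\Delta\Theta$ is the diameter of $\Theta$, and $\lambda^{\max}$ bounds the nuclear norms of the matrices $H_\theta^{-1}\partial H_\theta/\partial\theta_k$.

\paragraph{Sample Average Approximation}
A related approach \cite{anitescu,dong} applies the probe vectors to the log-determinant itself, and maximises
\begin{equation}\label{eq:implied}
\tL(\theta)=\cL(\theta)-\tfrac12\langle M,\log H_\theta\rangle .
\end{equation}
For Rademacher probe vectors, Saibaba and Ipsen \cite{saibaba} bound the loss, with leading term $\alpha_\F\sqrt{d/s}$ up to logarithms, where $\alpha_\F$ bounds the Frobenius norm of the off-diagonal part of $\log H_\theta$.
Buser et al.\ \cite{buser} add the error of Lanczos quadrature.
Preconditioning can reduce the variance of the estimate when the spectrum decays \cite{wenger,cortinovis}.

\paragraph{Local Efficiency}
Stein et al.\ \cite{stein} show that, at the true hyperparameters, a symmetrised estimator inflates the covariance of the score by a factor of at most $1+1/s$.
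Girard \cite{girard} finds the same factor asymptotically for randomised cross-validation.
These results suggest a loss of order $d/s$.
The usual route to such a bound assumes quadratic growth around the maximiser \cite{shapiro}, which a marginal likelihood need not have.

\section{The Objective Implied by Warm-Started Gradients}
\label{sec:implied}

Lin et al.\ note that $\tilde g$ need not be conservative.
We determine when it is, and identify the objective in \eqref{eq:old} as \eqref{eq:implied}.

\begin{proposition}\label{prop:implied}
Let $\tilde g$ be the standard or the pathwise estimator. If $H_\theta$ commutes with all its partial derivatives at every $\theta$, then $\tilde g=\nabla\tL$. For $\theta=(\vartheta,\sigma)$ and $H_\theta=K_\vartheta+\sigma^2I$, the following also hold.
\begin{enumerate}
\item[(a)] The difference $\tL(\theta')-\tL(\theta)$ is the limit, as $\bar\sigma\to\infty$, of the integral of $\tilde g$ along the polygonal path $\theta\to(\vartheta,\bar\sigma)\to(\vartheta',\bar\sigma)\to\theta'$.
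\item[(b)] If $\tilde g$ is conservative on $\Theta$, then $\tilde g=\nabla\tL$ on $\Theta$.
\item[(c)] If the probe vectors are Gaussian and $K_\vartheta$ fails to commute with one of its partial derivatives somewhere in $\Theta$, then $\tilde g$ is almost surely not conservative.
\end{enumerate}
\end{proposition}

See Appendix~\ref{apd:implied} for the proof.
Case (c) already occurs for the Mat\'ern-$3/2$ kernel on three equally spaced inputs, where the hypothesis of \eqref{eq:old} thus has probability zero.
By (a) and (b), $\tL$ is always determined by $\tilde g$ up to a constant, and equals the objective of \cite{lin} whenever the latter exists.
We therefore call $\tL$ the \emph{implied objective} and study
\[
\gap=\cL(\theta^*)-\cL(\tilde\theta^*),
\]
where $\tilde\theta^*$ is a maximiser of $\tL$ on $\Theta$ with the smallest value of $\cL$.
Appendix~\ref{apd:pathwise} treats an alternative definition which only uses the values of $\tilde g$ inside $\Theta$.

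\paragraph{Can This Objective Be Warm Started?}
The derivative of $z_j\T(\log H_\theta)z_j$ in direction $v$ is $\int_0^\infty u_j(t)\T(\partial_vH_\theta)u_j(t)\,dt$, where $(H_\theta+tI)u_j(t)=z_j$.
These systems have fixed right-hand sides and share all kernel evaluations, so they can be warm started in the same way.

\section{Fast Rates for Warm Starting}
\label{sec:fast}

\begin{theorem}\label{thm:informal}
(informal) Whether or not $\tilde g$ is conservative, the gap is $O(\sqrt{nd/s})$ for arbitrary targets.
Suppose that every change of hyperparameters moves the covariance by comparable amounts in at least $Cd\log(ns)$ directions.
Then the expected gap is $O(\sqrt{nd}/s)$ for misspecified Gaussian targets, and $O(d\log(ns)/s)$ for targets drawn from the model.
Without this condition, both bounds hold with an additional term $O(d\log(ns)/\sqrt s)$.
\end{theorem}

Theorem~\ref{thm:main} in Appendix~\ref{apd:main} is the formal statement.
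Its first part implies \eqref{eq:old}, but is close to the results of \cite{saibaba}. The main advance is in the other parts.

\paragraph{What Do the Constants Depend On?}
For targets $y\sim\cN(m,\Sigma)$, we use three quantities.
The first, $\Lambda$, bounds the relative derivative $S_\theta[v]$.
The second, $\beta$, satisfies $\beta^{-1}\Sigma\preceq H_\theta\preceq\beta\Sigma$, and is at most $e^\Lambda$ for a correct model.
The third, $\tau$, expresses the rank condition.
None of them changes under an invertible linear transformation of the data, so $H_\theta$ may be arbitrarily ill-conditioned.
The mean enters through $\bar n=n+m\T\Sigma^{-1}m$, which takes the place of $n$.

\paragraph{Why Is the Rate $1/s$?}
Heuristically, the probe vectors perturb a difference of two values of $\cL$ by $s^{-1/2}$ times its sampling standard deviation.
They reverse the order of the two values with probability $O(s^{-1/2})$, and a reversal costs $O(s^{-1/2})$.
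The proof handles all competitors at once.
First, a Gaussian comparison replaces the probe vectors by a perturbation of $yy\T$ of size $\epsilon\asymp s^{-1/2}$.
Second, a rotation shows that this perturbation is equivalent in law to one of size $\epsilon^2$.
That randomness separates an optimum from its competitors is a theme of smoothed analysis \cite{beier}.
Perturbing the data of a random optimisation problem while controlling its law is an idea from the work of Chatterjee \cite{superconc} and Chatterjee and Ray \cite{ray}.

\paragraph{The Mat\'ern Kernel}
Lin et al.\ use the kernel $k_\vartheta(x,x')=a^2(1+\rho)e^{-\rho}$ on $\R^D$, where $\rho^2=3\sum_i(x_i-x_i')^2/\ell_i^2$.
Let $\theta=(\log a,\log\ell_1,\dots,\log\ell_D,\log\sigma)$ range over $[-R,R]^d$, with $d=D+2$ and $R\ge1$.

\begin{corollary}\label{cor:matern}
Let $y\sim\cN(0,H_{\theta_0})$ for some $\theta_0\in\Theta$. For all $n$ inputs and all $s\ge1$,
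\[
\E\,\gap\le CRd^2\,\frac{Rd+\log(3ns)}{\sqrt s},
\]
where $C$ depends only on $\nu$.
There are also $\eta,C'>0$, depending only on $D,R,\nu$, such that
\[
\E\,\gap\le C'\,\frac{\log(3ns)}{s}
\]
whenever each point of some translate of $\{1,\dots,k\}^D$, with $k^D\ge C'\log(3ns)$, is within distance $\eta$ of an input.
\end{corollary}

\paragraph{How Many Probe Vectors Suffice?}
For a correct model with bounded $\Lambda$ and $\tau$, an expected loss of $\varepsilon\le1$ nats needs $O(d\log(3n/\varepsilon)/\varepsilon)$ probe vectors.
The best earlier bound in Table~\ref{tab:rates} asks for order $nd/\varepsilon^2$.

\section{Limits of Warm Starting with Few Probe Vectors}
\label{sec:limits}

\paragraph{Are the Rates Optimal?}
Theorem~\ref{thm:lower} in Appendix~\ref{apd:lower} proves the last column of Table~\ref{tab:rates}.
The examples are diagonal, so $\tilde g$ is conservative and the lower bounds do not depend on how the implied objective is defined.
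A fourth example has a correct model with low-rank changes of the covariance, and an expected gap of order at least $1/\sqrt s$.
Thus, neither the randomness of the targets nor the rank condition can be removed from the $1/s$ rate.

\paragraph{What Is Not Covered?}
Like \eqref{eq:old}, our bounds concern global maximisers with exact linear algebra.
They do not describe the trajectory of an optimiser which follows a non-conservative $\tilde g$, or the errors due to early stopping and random features.
The constant in the $1/s$ rate is polynomial in $\beta$, which can be large on a wide domain. The first bound of Corollary~\ref{cor:matern} avoids this dependence.

\section{Conclusion}

Warm-started gradients are in general not conservative, but they always imply an objective, and we have determined how much marginal likelihood is lost by maximising it.
For adversarial targets, the worst-case loss has order $\sqrt{nd/s}$.
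Under a rank condition, it falls to $\sqrt{nd}/s$ for Gaussian targets, and to between $d/s$ and $d\log(ns)/s$ for targets from the model.
This supports the observation of \cite{lin} that few probe vectors suffice on large datasets.
Whether the remaining logarithm is necessary is open.

\appendix
\section{Mathematical Derivations}

This appendix contains the formal statements and all proofs.

\subsection{Conservativeness of Warm-Started Gradients}
\label{apd:implied}

We use the standard formula
\begin{equation}\label{eq:dlog}
\partial_v\log H=\int_0^\infty(H+tI)^{-1}(\partial_vH)(H+tI)^{-1}\,dt .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:implied}]
Work in an orthonormal eigenbasis of $H_\theta$, with eigenvalues $\lambda_i$.
Entry $(i,j)$ of $A_\theta[v]$ is that of $\partial_vH_\theta$ divided by the harmonic mean (standard estimator) or the geometric mean (pathwise estimator) of $\lambda_i$ and $\lambda_j$.
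By \eqref{eq:dlog}, the same holds for $\partial_v\log H_\theta$ with the logarithmic mean.
The three means agree if $\lambda_i=\lambda_j$ and are distinct otherwise.
Hence the symmetric matrix $E_\theta[v]=A_\theta[v]-\partial_v\log H_\theta$ vanishes if and only if $\partial_vH_\theta$ commutes with $H_\theta$.
The field $e=\tilde g-\nabla\tL$ satisfies $v\T e=-\frac12\langle M,E_\theta[v]\rangle$, which proves the first claim.

Now let $H_\theta=K_\vartheta+\sigma^2I$.
The $\sigma$-component of $e$ is zero.
The other components are real-analytic in $\sigma\in(0,\infty)$, and are $O(\sigma^{-2})$ as $\sigma\to\infty$, uniformly on compact sets of $\vartheta$. This gives (a).
If $\tilde g$ is conservative, then $e=\nabla V$ with $\partial_\sigma V=0$, so $e$ is locally independent of $\sigma$ in the interior of $\Theta$.
By analyticity, it is constant on each line in the $\sigma$-direction which meets the interior, and by decay it is zero there. Continuity gives (b).
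Under the hypothesis of (c), some $E_\theta[v]$ is non-zero.
Then $\langle M,E_\theta[v]\rangle$ is a non-constant polynomial in Gaussian variables, hence almost surely non-zero, and (c) follows from (b).
\end{proof}

For the Mat\'ern-$3/2$ kernel on the inputs $0,1,2$, write $K=a^2I+k_1E_1+k_2E_2$, where $E_i$ indicates the pairs at distance $i$.
With primes denoting derivatives in the length scale $\ell$, the commutator of $K$ and $K'$ is $(k_1k_2'-k_2k_1')(E_1E_2-E_2E_1)$.
The matrix factor is non-zero. So is the scalar factor, because for $\rho=\sqrt3/\ell$,
\begin{equation}\label{eq:ratio}
\frac{k_2}{k_1}=\frac{(1+2\rho)e^{-\rho}}{1+\rho},\qquad
\frac{d}{d\rho}\log\frac{k_2}{k_1}=\frac1{(1+\rho)(1+2\rho)}-1<0 .
\end{equation}

\subsection{Convergence Rates of Warm Starting}
\label{apd:main}

\paragraph{Notation}
The assumptions of Section~\ref{sec:background} remain in force, and $H_\theta$ is a general family.
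The letters $C,c$ denote positive constants which depend only on $\nu$.
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\Theta$ for the norm with unit ball $\Theta-\Theta$, and $\varsigma_1\ge\varsigma_2\ge\dots$ for singular values.
A matrix inequality with an unlabelled norm is asserted for both the operator and the Frobenius norm.
With suprema over $\theta\in\Theta$ and $\|v\|_\Theta\le1$, let
\[
\Lambda_\op=\sup\|S_\theta[v]\|_\op,\qquad\Lambda_\F=\sup\|S_\theta[v]\|_\F\le\sqrt n\,\Lambda_\op,\qquad\Lambda=1+\Lambda_\op .
\]
For $y\sim\cN(m,\Sigma)$, let $\beta\ge1$ satisfy $\beta^{-1}\Sigma\preceq H_\theta\preceq\beta\Sigma$ on $\Theta$, and put
\begin{gather*}
P_\theta=\Sigma^{1/2}H_\theta^{-1}\Sigma^{1/2},\qquad\bar n=n+m\T\Sigma^{-1}m,\qquad r=\lceil200\,d\log(3\bar ns)\rceil,\\
\tau=\sup\Big\{\frac{\varsigma_1(P_\theta-P_{\theta'})}{\varsigma_r(P_\theta-P_{\theta'})}:\theta,\theta'\in\Theta,\ P_\theta\ne P_{\theta'}\Big\}\in[1,\infty].
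\end{gather*}
We set $\tau=\infty$ if $r>n$, and exclude the trivial case of constant $H_\theta$.
If $\Sigma=H_{\theta_0}$ with $\theta_0\in\Theta$, we may take $\beta=e^{\Lambda_\op}$, since $|\partial_v\log(u\T H_\theta u)|\le\Lambda_\op\|v\|_\Theta$ for all $u\neq0$.

\begin{theorem}\label{thm:main}
The following hold for every $s\ge1$.
\begin{enumerate}
\item[(i)] Let $y$ be arbitrary, $\delta\in(0,1)$ and $p=d+\log(1/\delta)$. With probability at least $1-\delta$,
\[
\gap\le C\big(\Lambda_\F\sqrt{p/s}+\Lambda_\op\,p/s\big).
\]
\item[(ii)] Let $y\sim\cN(m,\Sigma)$ and $\cD=\sqrt{\bar nd}$. With the expectation over targets and probe vectors,
\begin{equation}\label{eq:fast}
\E\,\gap\le C_1\min\Big\{\frac{\tau^2\cD}{s},\ \frac{\cD}{s}+\frac r{\sqrt s}\Big\},
\end{equation}
where $C_1$ is $C$ times a fixed polynomial in $\beta$ and $\Lambda$.
\item[(iii)] Let $y\sim\cN(0,H_{\theta_0})$ with $\theta_0\in\Theta$. Then \eqref{eq:fast} holds with $\cD=r$. Moreover,
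\begin{equation}\label{eq:poly}
\E\,\gap\le Cd\Lambda\,\frac{\Lambda+\log(3ns)}{\sqrt s}.
\end{equation}
\end{enumerate}
\end{theorem}

Since $\|S_\theta[v]\|_\F^2=\tr((H_\theta^{-1}\partial_vH_\theta)^2)\le\|H_\theta^{-1}\partial_vH_\theta\|_\F^2$, we have $\Lambda_\op\le\Lambda_\F\le\sqrt d\,\lambda^{\max}\Delta\Theta$.
Part (i) and Proposition~\ref{prop:implied}(b) therefore give \eqref{eq:old} with $q$ reduced to $d+\log(1/\delta)$.

The proof uses three published results.
\begin{itemize}
\item \emph{Hanson--Wright} \cite[Theorem 6.2.1]{vershynin}, in moment form. For a vector $z$ with entries as in Section~\ref{sec:background} and $p\ge1$, $\|z\T Az-\tr A\|_{L^p}\le C(\sqrt p\,\|A\|_\F+p\|A\|_\op)$. Stacking the probe vectors gives
\begin{equation}\label{eq:hw}
\|\langle M,A\rangle\|_{L^p}\le C\big(\sqrt{p/s}\,\|A\|_\F+(p/s)\|A\|_\op\big).
\end{equation}
\item \emph{Gaussian concentration} \cite[Theorems 3.20 and 5.6]{blm}. An $l$-Lipschitz function $f$ of a standard Gaussian vector has $\operatorname{Var}f\le l^2$ and $\Prob(f-\E f> tl)\le e^{-t^2/2}$ for $t\ge0$.
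\item \emph{Sudakov--Fernique with means} \cite{vitale}, \cite[Theorem 1.2]{chatterjee}. If Gaussian vectors $X,X'$ have the same mean and $\operatorname{Var}(X_i-X_j)\le\operatorname{Var}(X_i'-X_j')$ for all $i,j$, then $\E\max_iX_i\le\E\max_iX_i'$.
\end{itemize}

The next three lemmas are versions of known tools: the exponential metric increasing property \cite{bhatia}, Morrey's inequality, and decoupling with tail comparison (\cite[Section 6.1]{vershynin}, \cite[Lemma 4.6]{lt}).
We prove them in the forms needed here.

\begin{lemma}[Contraction of the logarithm]\label{lem:log}
We have $\|\partial_v\log H_\theta\|\le\|S_\theta[v]\|$, as well as
\[
\|\log H_\theta-\log H_{\theta'}\|\le\beta\|P_\theta-P_{\theta'}\|,\qquad\|\log H_\theta-\log\Sigma\|\le\|\log P_\theta\| .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:dlog}, $\partial_v\log H=\int_0^\infty R_tSR_t\,dt$, where $R_t=H^{1/2}(H+tI)^{-1}$ and $\int_0^\infty R_t^2\,dt=I$.
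Thus $\pm\partial_v\log H\preceq\|S\|_\op I$.
In an eigenbasis, entry $(i,j)$ of $S$ is multiplied by $\int_0^\infty(R_t)_{ii}(R_t)_{jj}\,dt$, which lies in $[0,1]$ by Cauchy--Schwarz.
This proves the first claim, for any differentiable path of positive-definite matrices.
Apply it to $J_t=\Sigma^{-1/2}P(t)\Sigma^{-1/2}$.
The symmetric matrices $J^{-1/2}\dot JJ^{-1/2}$ and $P^{-1/2}\dot PP^{-1/2}$ are similar, so they have equal norms.
Integrating over $[0,1]$ with $P(t)=(1-t)P_\theta+tP_{\theta'}\succeq\beta^{-1}I$, and with the matrix power $P(t)=P_\theta^t$, gives the other claims.
\end{proof}

For a continuous vector field $e$ on $\Theta$, and $u$ uniform on $\Theta$, define
\[
\cR e(\theta)=\E_u\int_0^1(\theta-u)\T e\big(u+t(\theta-u)\big)\,dt .
\]
Note that $\cR\nabla f=f-\E_uf(u)$.

\begin{lemma}[From pointwise to uniform bounds]\label{lem:morrey}
Let $e$ be a random continuous field and $p\ge2d$.
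If $\|v\T e(\theta)\|_{L^p}\le b$ for all $\theta\in\Theta$ and $\|v\|_\Theta\le1$, then $\|\sup_\Theta|\cR e|\|_{L^p}\le9b$.
\end{lemma}
\begin{proof}
Let $Z(\theta)=\sup_{\|v\|_\Theta\le1}v\T e(\theta)$.
The unit ball has a $\frac12$-net with at most $5^d$ points, and $Z$ is at most twice the maximum over this net.
Hence $\|Z(\theta)\|_{L^p}\le2\cdot5^{d/p}b\le2\sqrt5\,b$.
The point $u+t(\theta-u)$ has density at most $(1-t)^{-d}$ relative to the law of $u$.
For every $\theta$, H\"older's inequality gives
\[
|\cR e(\theta)|\le\int_0^1(1-t)^{-d/p}\,dt\;\big(\E_uZ(u)^p\big)^{1/p}\le2\big(\E_uZ(u)^p\big)^{1/p}.
\]
Taking $L^p$ norms proves the claim, as $4\sqrt5<9$.
\end{proof}

Write $X\cx X'$ if $\E F(X)\le\E F(X')$ for all real-valued convex $F$.

\begin{lemma}[Reduction to Gaussian probe vectors]\label{lem:cx}
There is $c_0\ge1$, depending only on $\nu$, such that $M\cx\frac{c_0}s\sum_{j=1}^sh_j(h_j')\T$, where all $h_j,h_j'$ are independent standard Gaussian vectors.
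\end{lemma}
\begin{proof}
Let $X$ be a centred scalar variable with independent copy $X'$.
Suppose that $Z$ is symmetric, $b\ge1$, and $\Prob(|X-X'|>t)\le b\,\Prob(|Z|>t)$ for all $t\geq0$.
With an independent Bernoulli variable $\iota$ of mean $1/b$,
\[
X\cx X-X'\cx b\,\iota\,(X-X')\cx bZ .
\]
The first two steps are Jensen's inequality.
The last holds because $|\iota(X-X')|$ is stochastically smaller than $|Z|$, and $F(t)+F(-t)$ is non-decreasing on $t\ge0$ for convex $F$.
Independent standard normal scalars satisfy $\Prob(|\gamma|>t)\ge ce^{-t^2}$ and $\Prob(|\gamma\gamma'|>t)\ge c^2e^{-2t}$.
Therefore, each entry $z_i$ of a probe vector $z$ satisfies $z_i\cx C\gamma$ and $z_i^2-1\cx C\gamma\gamma'$.

Split $zz\T-I=M_1+M_2$ into its diagonal and off-diagonal parts, and let $h,h'$ be independent standard Gaussian vectors.
Replacing one entry at a time gives $M_1\cx C\operatorname{diag}(h(h')\T)\cx Ch(h')\T$.
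Here the last step is Jensen's inequality, since sign symmetry makes the off-diagonal entries of $h(h')\T$ conditionally centred given its diagonal.
Next, $M_2=4\,\E_\Pi[\Pi zz\T(I-\Pi)]$, where $\Pi$ is diagonal with independent fair $\{0,1\}$ entries.
For fixed $\Pi$ and an independent copy $z'$, the matrix in brackets has the law of
\[
\Pi z(z')\T(I-\Pi)=\E\big[z(z')\T\,\big|\,\Pi z,(I-\Pi)z'\big].
\]
Hence $M_2\cx4z(z')\T\cx Ch(h')\T$, again replacing one entry at a time.
The constants may be enlarged because $h(h')\T$ is centred.
Now $F(M_1+M_2)\le\frac12F(2M_1)+\frac12F(2M_2)$ gives $zz\T-I\cx c_0h(h')\T$, and convex order is preserved by independent sums.
\end{proof}

We turn to the step which produces the rate $1/s$.
For Gaussian targets, write $w=\Sigma^{-1/2}y=\mu+\zeta$ with $\zeta\sim\cN(0,I)$, so that $\E|w|^2=\bar n$. Then
\begin{equation}\label{eq:white}
\cL(\theta)=-\tfrac12\langle P_\theta,ww\T\rangle+\tfrac12\log\det P_\theta+\text{const},\qquad
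\beta^{-1}I\preceq P_\theta\preceq\beta I,\qquad\|\partial_vP_\theta\|\le\beta\|S_\theta[v]\| .
\end{equation}
Let $\zeta'$ be an independent copy of $\zeta$.

\begin{lemma}[Rotation]\label{lem:rotate}
Let $\epsilon>0$, and let $\alpha>0$ solve $\alpha(1+\alpha)=\epsilon^2$.
There are $\alpha_1,\alpha_2\in[0,\alpha]$ such that, with $\xi=\alpha_1\zeta+\alpha_2\zeta'$,
\[
ww\T+\epsilon\big(w(\zeta')\T+\zeta'w\T\big)\overset{\mathrm{law}}{=}ww\T+\alpha\big(\zeta\zeta\T-\zeta'(\zeta')\T\big)+\mu\xi\T+\xi\mu\T .
\]
\end{lemma}
\begin{proof}
Choose $\phi\in(0,\pi/2)$ with $\sin^2\phi=\alpha/(1+2\alpha)$.
Then $(1+\alpha)\cos^2\phi-\alpha\sin^2\phi=1$, $(1+\alpha)\sin^2\phi=\alpha\cos^2\phi$ and $(1+2\alpha)\sin\phi\cos\phi=\epsilon$.
For $\zeta_1=\zeta\cos\phi+\zeta'\sin\phi$ and $\zeta_2=-\zeta\sin\phi+\zeta'\cos\phi$, these identities give
\begin{align*}
\zeta\zeta\T+\epsilon\big(\zeta(\zeta')\T+\zeta'\zeta\T\big)&=(1+\alpha)\zeta_1\zeta_1\T-\alpha\zeta_2\zeta_2\T,\\
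\zeta+\epsilon\zeta'&=(1+\alpha)\zeta_1\cos\phi+\alpha\zeta_2\sin\phi .
\end{align*}
Set $\alpha_1=(1+\alpha)\cos\phi-1$ and $\alpha_2=\alpha\sin\phi$. Both lie in $[0,\alpha]$, since $(1+\alpha)^3\ge1+2\alpha$.
Expanding $w=\mu+\zeta$ shows that the left-hand side of the claim equals its right-hand side evaluated at $(\zeta_1,\zeta_2)$. This pair has the law of $(\zeta,\zeta')$.
\end{proof}

\begin{lemma}[Quadratic stability of the maximum]\label{lem:stable}
For a finite set $T\subset\Theta$ and $\epsilon>0$, let
\[
\Gamma(\epsilon)=\E\max_{\theta\in T}\big[\cL(\theta)+\epsilon(\zeta')\T P_\theta w\big]-\E\max_{\theta\in T}\cL(\theta).
\]
Then $\Gamma(\epsilon)\le C\beta\Lambda\epsilon^2\sqrt{\bar nd}$.
If $m=0$ and $\Sigma=H_{\theta_0}$ with $\theta_0\in T$, then $\Gamma(\epsilon)\le16\beta^2\epsilon^2\log|T|$.
\end{lemma}
\begin{proof}
By the symmetry of $\zeta'$, \eqref{eq:white} and Lemma~\ref{lem:rotate}, $\Gamma(\epsilon)=\E\max_T(\cL+f)-\E\max_T\cL$, where
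\[
f(\theta)=-\tfrac\alpha2\langle P_\theta,\zeta\zeta\T-\zeta'(\zeta')\T\rangle-\mu\T P_\theta\xi .
\]
Each $f(\theta)$ is centred, so $\Gamma(\epsilon)\le\E\max_\Theta f=\E\max_\Theta\cR\nabla f$.
For $\|v\|_\Theta\le1$, the Hanson--Wright inequality and Gaussian moment bounds give
$\|\partial_vf\|_{L^p}\le C\alpha\beta\Lambda\big((\sqrt n+|\mu|)\sqrt p+p\big)$.
Lemma~\ref{lem:morrey} with $p=2d$ proves the first claim, since $\alpha\le\epsilon^2$ and $d\le n$.

For the second claim, $\mu=0$ and $P_{\theta_0}=I$.
Put $Q_\theta=P_\theta-I$ and $\mathrm{KL}_\theta=\frac12(\tr Q_\theta-\log\det P_\theta)$.
Since $x-1-\log x\ge(x-1)^2/(2\beta^2)$ on $(0,\beta]$, we have $\mathrm{KL}_\theta\ge\|Q_\theta\|_\F^2/(4\beta^2)$.
Subtracting the values at $\theta_0$ gives $\Gamma(\epsilon)=\psi(\alpha)-\psi(0)$, where
\[
\psi(\alpha)=\E\max_{\theta\in T}\big[X_\theta(\alpha)-\mathrm{KL}_\theta\big],\qquad
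X_\theta(\alpha)=-\tfrac{1+\alpha}2\langle Q_\theta,\zeta\zeta\T-I\rangle+\tfrac\alpha2\langle Q_\theta,\zeta'(\zeta')\T-I\rangle .
\]
The function $\psi$ is convex, and $\psi(0)\ge0$ because $\theta_0\in T$.
A standard normal $\gamma$ satisfies $\log\E e^{t(\gamma^2-1)}\le2t^2$ for $|t|\le\frac14$.
For $\alpha\ge1$ and $\lambda=1/(16\alpha^2\beta^2)$, diagonalising $Q_\theta$ and using $\|Q_\theta\|_\op\le\beta$ yields
\[
\log\E e^{\lambda X_\theta(\alpha)}\le4\lambda^2\alpha^2\|Q_\theta\|_\F^2\le\lambda\,\mathrm{KL}_\theta .
\]
Hence $\psi(\alpha)\le\lambda^{-1}\log\sum_{\theta\in T}\E e^{\lambda(X_\theta(\alpha)-\mathrm{KL}_\theta)}\le16\alpha^2\beta^2\log|T|$ for $\alpha\ge1$.
For $\alpha\le1$, convexity gives $\psi(\alpha)-\psi(0)\le\alpha\psi(1)\le16\alpha\beta^2\log|T|$.
The claim follows from $\max(\alpha,\alpha^2)\le\epsilon^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
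Write $\tL=\cL+Y$, where $Y(\theta)=-\frac12\langle M,B_\theta\rangle$ and $B_\theta=\log H_\theta$.

\medskip\noindent\emph{Part (i).}
Optimality of $\tilde\theta^*$ gives $\gap\le Y(\tilde\theta^*)-Y(\theta^*)\le2\sup_\Theta|\cR\nabla Y|$.
Let $p'=\max\{2d,\log(1/\delta)\}\le 2p$.
By \eqref{eq:hw} and Lemmas~\ref{lem:log} and~\ref{lem:morrey}, the $L^{p'}$ norm of the gap is at most $C(\Lambda_\F\sqrt{p'/s}+\Lambda_\op p'/s)$.
By Markov's inequality, the gap exceeds $e$ times this bound with probability at most $e^{-p'}\le\delta$.

\medskip
We next prove \eqref{eq:fast} for both values of $\cD$. The only property of the symmetric matrices $B_\theta$ which we use is
\begin{equation}\label{eq:kappa}
\|B_\theta-B_{\theta'}\|\le\kappa\|P_\theta-P_{\theta'}\|\qquad\text{for all }\theta,\theta'\in\Theta .
\end{equation}
By Lemma~\ref{lem:log}, this holds with $\kappa=\beta$.

\medskip\noindent\emph{Step 1: from maximisers to maxima.}
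Since $\cL+2Y=2\tL-\cL$,
\[
\max_\Theta(\cL+2Y)\ge2\tL(\tilde\theta^*)-\cL(\tilde\theta^*)\ge2\tL(\theta^*)-\cL(\tilde\theta^*)=\cL(\theta^*)+2Y(\theta^*)+\gap .
\]
Given $y$, the point $\theta^*$ is fixed and $Y(\theta^*)$ is centred. Therefore
\begin{equation}\label{eq:basic}
\E\,\gap\le\E\max_\Theta(\cL+2Y)-\E\max_\Theta\cL .
\end{equation}

\medskip\noindent\emph{Step 2: discretisation and decoupling.}
Let $l=d\log(3\bar ns)$.
A maximal $1/(\bar ns)$-separated subset $T$ of $(\Theta,\|\cdot\|_\Theta)$ is a net of that radius, and $\log|T|\le l$ by comparing volumes.
In case (iii), we choose it to contain $\theta_0$.
By \eqref{eq:white} and \eqref{eq:kappa}, the Lipschitz constant of $\cL+2Y$ is at most
\[
\tfrac12\Lambda(\beta|w|^2+n)+\kappa\beta\Lambda\Big(n+\frac1s\sum_j|z_j|^2\Big),
\]
whose mean is at most $C_1\bar n$.
Restricting the first maximum in \eqref{eq:basic} to $T$ thus costs at most $C_1/s$, and restricting the second can only increase the bound.
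Lemma~\ref{lem:cx}, applied conditionally on $y$, now gives
\begin{equation}\label{eq:decoupled}
\E\,\gap\le\E\max_T(\cL+G)-\E\max_T\cL+\frac{C_1}s,\qquad G(\theta)=\frac{c_0}s\sum_j(h_j')\T B_\theta h_j .
\end{equation}

\medskip\noindent\emph{Step 3: comparing increments.}
Fix $\theta,\theta'\in T$, and let $B=B_\theta-B_{\theta'}$ and $Q=P_\theta-P_{\theta'}$.
Given $w$ and $h=(h_j)_j$, the process $G$ is centred Gaussian, and $G(\theta)-G(\theta')$ has variance $c_0^2U^2/s$, where $U^2=\frac1s\sum_j|Bh_j|^2$.

The function $U$ is $\|B\|_\op$-Lipschitz in $h$, and $\E U\le\|B\|_\F$.
The function $|Qw|$ is $\|Q\|_\op$-Lipschitz in $\zeta$, and $\E|Qw|^2\ge\|Q\|_\F^2$. The variance bound then gives $\E|Qw|\ge\|Q\|_\F-\|Q\|_\op$.
If $r\le n$, let $\Pi$ project onto $r$ orthonormal eigenvectors of $Q$ with eigenvalues of largest modulus. In the same way, $\E|\Pi w|\ge\sqrt r-1$.
Take $t=\sqrt r/4\ge1$, and let $\mathcal E$ be the event that, for all pairs in $T$,
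\[
U\le\kappa(\|Q\|_\F+t\|Q\|_\op),\qquad|Qw|\ge\|Q\|_\F-2t\|Q\|_\op,\qquad|\Pi w|\ge\sqrt r/2,
\]
with the last condition omitted if $r>n$.
Gaussian concentration gives $\Prob(\mathcal E^c)\le3e^{2l-r/32}\le3e^{-4l}$.

On $\mathcal E$, the first two conditions imply $U\le\kappa(|Qw|+\sqrt r\|Q\|_\op)$.
We always have $\|Q\|_\op\le\beta$.
If $\tau<\infty$, we also have $\sqrt r\|Q\|_\op\le2\tau\varsigma_r(Q)|\Pi w|\le2\tau|Qw|$.
Hence, on $\mathcal E$,
\begin{equation}\label{eq:increments}
U^2\le2\kappa^2|Qw|^2+2\kappa^2\beta^2r,\qquad\text{and}\qquad U\le3\kappa\tau|Qw|\quad\text{if }\tau<\infty .
\end{equation}

\medskip\noindent\emph{Step 4: Gaussian comparison.}
Let $V=\E[\max_T(\cL+G)\mid w,h]-\max_T\cL$.
By \eqref{eq:decoupled}, it remains to bound $\E V$.
The usual bound for a maximum of Gaussian variables gives $V\le c_0\sqrt{2l/s}\,\max U$, where $\max U^2\le\kappa^2\beta^2\frac1s\sum_j|h_j|^2$.
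By Cauchy--Schwarz and $e^{l}\ge3ns$,
\[
\E[V1_{\mathcal E^c}]\le C\kappa\beta\sqrt{nl}\,e^{-2l}\le C\kappa\beta/s .
\]

On $\mathcal E$, we apply the Sudakov--Fernique inequality conditionally on $(w,h)$, with mean vector $(\cL(\theta))_{\theta\in T}$.
Let
\[
V_\epsilon=\E\big[\max_T\big(\cL(\theta)+\epsilon(\zeta')\T P_\theta w\big)\,\big|\,w\big]-\max_T\cL .
\]
The increments of this process have conditional variance $\epsilon^2|Qw|^2$. Also, $V_\epsilon\ge0$ by Jensen's inequality, and $\E V_\epsilon=\Gamma(\epsilon)$.
If $\tau<\infty$, the second bound in \eqref{eq:increments} gives $V\le V_\epsilon$ on $\mathcal E$ for $\epsilon=3c_0\kappa\tau/\sqrt s$.
By Lemma~\ref{lem:stable},
\[
\E[V1_{\mathcal E}]\le\Gamma(\epsilon)\le C_1\tau^2\cD/s .
\]
For arbitrary $\tau$, take $\epsilon=c_0\kappa\sqrt{2/s}$ and $\omega=c_0\kappa\beta\sqrt{r/s}$, and add $\omega\gamma_\theta$ to the comparison process, where $(\gamma_\theta)_{\theta\in T}$ are independent standard normal variables.
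Its increments then have variance $\epsilon^2|Qw|^2+2\omega^2$, which is at least $c_0^2U^2/s$ by the first bound in \eqref{eq:increments}.
Hence $V\le V_\epsilon+\omega\sqrt{2l}$ on $\mathcal E$, and $\E[V1_{\mathcal E}]\le C_1(\cD/s+r/\sqrt s)$.
As $\cD\ge1$, this proves \eqref{eq:fast} in both cases.

\medskip\noindent\emph{The bound \eqref{eq:poly}.}
The function $t\mapsto\E\max_\Theta(\cL+2tY)$ is convex, and its value at zero is at least $\E\cL(\theta_0)$. So \eqref{eq:basic} gives
\[
\E\,\gap\le\frac1{\sqrt s}\,\E\max_\Theta Z_\theta,\qquad Z_\theta=\cL(\theta)-\cL(\theta_0)-\sqrt s\,\langle M,B_\theta-B_{\theta_0}\rangle .
\]
Let $\beta=e^{\Lambda_\op}$.
By \eqref{eq:white} and the first claim of Lemma~\ref{lem:log}, the Lipschitz constant of $Z$ has mean at most $3\beta\Lambda n\sqrt s$.
Passing to a net $T$ of radius $1/(\beta\Lambda ns)$ therefore lowers $\E\max Z_\theta$ by at most $3$, and we can take $\log|T|\le d(2\Lambda+\log(3ns))$.

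Fix $\theta$, and let $u\in[-\Lambda,\Lambda]^n$ list the eigenvalues of $\log P_\theta$. A Gaussian integral gives the Hellinger affinity
\[
\E e^{(\cL(\theta)-\cL(\theta_0))/2}=\prod_i\cosh(u_i/2)^{-1/2}\le e^{-c|u|^2/\Lambda}.
\]
By Jensen's inequality, $\E e^{\lambda(\cL(\theta)-\cL(\theta_0))}\le e^{-2c\lambda|u|^2/\Lambda}$ for $0<\lambda\le\frac12$.
By Lemma~\ref{lem:log}, the eigenvalues $b_i$ of $B_\theta-B_{\theta_0}$ satisfy $|b_i|\le\Lambda$ and $\sum_ib_i^2\le|u|^2$.
For $c_0\lambda\Lambda\le\frac12$, Lemma~\ref{lem:cx} gives
\[
\E e^{-\lambda\sqrt s\langle M,B_\theta-B_{\theta_0}\rangle}\le\prod_i\big(1-c_0^2\lambda^2b_i^2/s\big)^{-s/2}\le e^{c_0^2\lambda^2|u|^2}.
\]
Choose $\lambda=c'/\Lambda$, with $c'>0$ small enough in terms of $\nu$.
Independence of $y$ and $M$ gives $\E e^{\lambda Z_\theta}\le1$ for every $\theta$.
Hence $\E\max_TZ_\theta\le\Lambda\log|T|/c'$, which proves \eqref{eq:poly}.
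\end{proof}

\subsection{Verification for the Mat\'ern Kernel}

\begin{proof}[Proof of Corollary~\ref{cor:matern}]
The spectral density of the kernel is proportional to
\[
a^2\Big(\prod_i\ell_i\Big)\Big(3+\sum_i\ell_i^2\omega_i^2\Big)^{-(3+D)/2}.
\]
Its logarithmic derivative in direction $v$ is at most $(2D+5)\|v\|_\infty$ in modulus, and that of $\sigma^2$ is at most $2\|v\|_\infty$.
Bochner's representation of $u\T K_\vartheta u$ gives $\pm\partial_vH_\theta\preceq(2D+5)\|v\|_\infty H_\theta$ for any inputs.
Hence $\Lambda_\op\le6Rd$, and \eqref{eq:poly} proves the first claim.

For the second claim, it suffices to bound $\tau$. In the rest of this proof, constants may depend on $D$ and $R$.
Take $\eta\le\frac14$ and $k\ge4$, and let $J$ index one input within distance $\eta$ of each grid point.
Fix $\theta\ne\theta'$, and put $\Delta=|\theta-\theta'|$ and $E=H_{\theta'}-H_\theta$.
The inputs in $J$ are $\frac12$-separated, and the kernel and its $\vartheta$-derivatives decay exponentially, uniformly on $\Theta$.
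Bounding row sums gives $\|\Sigma_{JJ}\|_\op\le C$ and $\|E_{JJ}\|_\op\le C\Delta$.

With $e_i$ the coordinate vectors, consider the smooth map
\[
\Psi(\theta)=\big(a^2+\sigma^2,\ k_\vartheta(0,e_1),\dots,k_\vartheta(0,e_D),\ k_\vartheta(0,2e_1)\big).
\]
By \eqref{eq:ratio}, $\Psi(\theta)$ determines $\ell_1$ smoothly.
It then determines $a$, the other length scales (as $(1+\rho)e^{-\rho}$ has negative derivative), and $\sigma$, all smoothly.
Thus $\Psi$ is an injective immersion, and compactness gives $|\Psi(\theta')-\Psi(\theta)|\ge2c\Delta$.
At least $2^{-D}|J|$ grid points have their neighbours at offsets $e_1,\dots,e_D,2e_1$ in the grid.
Each corresponding row of $E_{JJ}$ contains $d$ entries which approximate $\Psi(\theta')-\Psi(\theta)$.
By uniform continuity of $\nabla_\vartheta k_\vartheta$, the approximation error is at most $c\Delta$ once $\eta$ is small enough in terms of $D$ and $R$.
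Therefore $\|E_{JJ}\|_\F^2\ge c^22^{-D}|J|\Delta^2$.
If $|J|/r$ exceeds a sufficiently large constant, then
\[
\varsigma_r(E_{JJ})^2\ge\frac{\|E_{JJ}\|_\F^2-r\|E_{JJ}\|_\op^2}{|J|}\ge c'\Delta^2 .
\]

Let $\bar E=\Sigma^{-1/2}E\Sigma^{-1/2}$, so that $P_\theta-P_{\theta'}=P_\theta\bar EP_{\theta'}$.
If $X$ consists of the columns of $\Sigma^{1/2}$ indexed by $J$, then $E_{JJ}=X\T\bar EX$ and $\|X\|_\op^2=\|\Sigma_{JJ}\|_\op$. Hence
\[
\varsigma_r(P_\theta-P_{\theta'})\ge\beta^{-2}\varsigma_r(\bar E)\ge\frac{\varsigma_r(E_{JJ})}{\beta^2\|\Sigma_{JJ}\|_\op}\ge c''\Delta .
\]
By \eqref{eq:white}, $\varsigma_1(P_\theta-P_{\theta'})\le C\Delta$.
Thus $\tau$ is bounded, and Theorem~\ref{thm:main}(iii) applies.
\end{proof}

\subsection{Lower Bounds}
\label{apd:lower}

\begin{theorem}\label{thm:lower}
Let the probe vectors be standard Gaussian. There is an absolute constant $c>0$ with the following property.
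For all integers $b,d,s\ge1$, with $n=2bd$, $\Theta=[-1,1]^d$ and $\Sigma=I$, each of (a)--(c) holds for some diagonal family which has $\Lambda_\op\le2$ and $\beta\le6$, and has $\tau=1$ if $b\ge r$.
\begin{enumerate}
\item[(a)] For $y=0$, $\E\,\gap\ge c\sqrt{nd/s}$.
\item[(b)] For $y\sim\cN(0,I)$, $\E\,\gap\ge c\sqrt{nd}/s$.
\item[(c)] The family has $H_0=I$, and for $y\sim\cN(0,H_0)$, $\E\,\gap\ge cd/s$.
\end{enumerate}
Moreover, for all sufficiently large $s$:
\begin{enumerate}
\item[(d)] There is a correctly specified family with $n=3$, $d=2$ and $\Lambda,\beta$ bounded by absolute constants, such that $\E\,\gap\ge c/\sqrt s$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use two facts which hold for all $k\ge1$. First, $\Prob(\chi_k^2\le k)\ge\frac12$.
Second, the density of $\sqrt k(\chi_k^2/k-1)$ on $[0,5]$ is bounded below by an absolute constant, since these densities are positive and continuous there, and converge uniformly by Stirling's formula.

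In (a)--(c), each coordinate $t$ of $\theta$ controls its own diagonal block $p_+(t)I_b\oplus p_-(t)I_b$ of $H_\theta^{-1}$.
Every eigenvalue of $P_\theta-P_{\theta'}$ then has multiplicity at least $b$, which gives the claim about $\tau$.
The gap is a sum over the $d$ coordinates. For one coordinate, up to constants,
\[
\cL(t)=\frac b2\sum_\pm(\log p_\pm-X_\pm p_\pm),\qquad\tL(t)=\frac b2\sum_\pm(W_\pm\log p_\pm-X_\pm p_\pm).
\]
Here $X_\pm$ are the mean squares of the targets in the two halves of the block, and $W_\pm\sim\chi^2_{bs}/(bs)$ are those of the probe vectors. These four variables are independent.
Let $\epsilon=(bs)^{-1/2}$.
The event $\mathcal A=\{W_-\le1,\ 1+\epsilon\le W_+\le1+2\epsilon\}$ has probability at least $c$.

\emph{(a)} Take $p_+=e^{(1-\epsilon/4)t}$ and $p_-=e^{-t}$, so that $\cL(t)=-b\epsilon t/8$.
On $\mathcal A$, the linear function $\tL$ is increasing, since $(1-\epsilon/4)(1+\epsilon)>1$.
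The coordinate then contributes $b\epsilon/4=\frac14\sqrt{b/s}$, and $d\sqrt b=\sqrt{nd/2}$.

\emph{(b)} Let $p(t)\in(3,6)$ solve $p-\log p=3+t$, and take $p_\pm(t)=p(\pm t)$.
The function $p$ is increasing and strictly concave, and $(\log p)'=1/(p-1)<1$.
Substituting $\log p_\pm=p_\pm-3\mp t$ shows that $\tL$ is $\frac b2\sum_\pm(W_\pm-X_\pm)p_\pm$ plus an affine function.
Let $c_1=p(1)-p(-1)$ and $c_2=c_1^{-1}\log(p(1)/p(-1))\in(0,1)$. Consider the event
\[
\mathcal A\cap\{3\le\sqrt b(X_--1)\le4\}\cap\{c_2\epsilon/4\le X_+-X_-\le c_2\epsilon/2\}.
\]
Its probability is at least $c/\sqrt s$, because $X_\pm\sim\chi_b^2/b$ and $\sqrt b\,\epsilon=s^{-1/2}$.
On it, $X_\pm>W_\pm$, so $\tL$ is strictly convex and is maximised at an endpoint. Furthermore,
\begin{align*}
\tL(1)-\tL(-1)&=\tfrac12bc_1\big[c_2(W_+-W_-)-(X_+-X_-)\big]>0,\\
\cL(-1)-\cL(1)&=\tfrac12bc_1(X_+-X_-)\ge c_1c_2b\epsilon/8 .
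\end{align*}
The coordinate therefore contributes at least $c\sqrt b/s$ in expectation.

\emph{(c)} Take $p_\pm=e^t$, and let $X$ and $W$ be the averages of $X_\pm$ and $W_\pm$.
Then $\cL=b(t-Xe^t)$ and $\tL=b(Wt-Xe^t)$.
With probability at least $c$, we have $X\in[1,2]$ and $W\in[1+\epsilon/2,1+\epsilon]$.
The maximisers $-\log X$ and $\log(W/X)$ then lie in $[-1,1]$, and the coordinate contributes
\[
b(W-1-\log W)\ge b(W-1)^2/8\ge1/(32s).
\]

\emph{(d)} Now let $\epsilon=s^{-1/2}\le0.1$.
Let $u\in\R^3$ be the unit vector with spherical coordinates $\theta\in[0,\pi]\times[0,2\pi]$.
Define $\log H_\theta=-\gamma\,uu\T$ with $\gamma=1+\epsilon u_1^2$, and draw $y$ from any member of the family. Up to a common constant,
\[
2\cL=\gamma-(e^\gamma-1)(u\T y)^2,\qquad2\tL=2\cL+\gamma\,u\T Mu .
\]
With probability at least $c$, the direction of $y$ is so close to $e_3$ that $y^\perp$ contains unit vectors $u',u''$ with $(u_1')^2\ge0.9$ and $(u_2'')^2\ge0.9$.
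Independently, by the central limit theorem, $\|\sqrt sM-100e_2e_2\T\|_\op<1$ with probability at least $c$ for all large $s$.
On both events, $2\tL(u'')\ge1+89\epsilon$, whereas $2\tL(u)\le1+\epsilon+1.1\cdot51\epsilon$ whenever $u_2^2\le\frac12$.
Every maximiser of $\tL$ thus has $u_1^2<\frac12$, and so has $2\cL\le1+\epsilon/2$.
Since $2\cL(u')\ge1+0.9\epsilon$, the gap is at least $\epsilon/5$.
\end{proof}

\subsection{Other Forms of the Pathwise Estimator}
\label{apd:pathwise}

Implementations of the pathwise estimator use probe vectors $H_\theta^{-1}\Phi_\theta z_j$, where $z_j\in\R^N$ and $\Phi_\theta z_j$ is a prior sample plus noise.
Suppose that $\Phi_\theta$ is continuous and $\Phi_\theta\Phi_\theta\T=H_\theta$, for example $\Phi_\theta=[K_\vartheta^{1/2},\ \sigma I]$.
Proposition~\ref{prop:implied} need not apply to this estimator.
We can instead take $\cR\tilde g$ as the implied objective, which also equals the potential of $\tilde g$, up to a constant, whenever one exists.

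\begin{proposition}
For this estimator and the objective $\cR\tilde g$, Theorem~\ref{thm:main}(i) holds unchanged.
If the matrices $B_\theta=\E_u\int_0^1A_{u+t(\theta-u)}[\theta-u]\,dt$ satisfy \eqref{eq:kappa}, then \eqref{eq:fast} also holds in cases (ii) and (iii), with $\bar n+N$ in place of $\bar n$ in the definition of $r$, and with $C_1$ polynomial in $\beta$, $\Lambda$ and $\kappa$.
\end{proposition}
\begin{proof}
Equation \eqref{eq:field} holds with $A_\theta[v]=O_\theta\T S_\theta[v]O_\theta$, where $O_\theta=H_\theta^{-1/2}\Phi_\theta$ has orthonormal rows.
So $A_\theta[v]$ and $S_\theta[v]$ have equal norms.
Up to a constant, $\cR\tilde g=\cL+Y$ with $Y=\cR(\tilde g-\nabla\cL)=-\frac12\langle M,B_\theta\rangle$.
Hence $\gap\le2\sup_\Theta|\cR(\tilde g-\nabla\cL)|$, and (i) follows from \eqref{eq:hw} and Lemma~\ref{lem:morrey} as before.
Steps 1--4 use only \eqref{eq:kappa}.
The dimension of the probe vectors enters them through the Lipschitz constant in Step 2 and the bound on $\E[V1_{\mathcal E^c}]$, and a net of radius $1/((\bar n+N)s)$ absorbs it in both places.
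\end{proof}

For a general factor $\Phi_\theta$, we do not claim that $\kappa$ is bounded independently of $n$.

\end{document}
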